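\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\def\Rbb{{\mathbb R}}
\def\Ibb{{\mathbb I}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\Var{{\bf Var}}
\def\x{{\bf x}}
\def\X{{\bf X}}
\def\n{\noindent}
\def\a{\alpha}
\def\e{\varepsilon}
\def\iy{\infty}
\def\K{{\cal K}}
\def\dto{\stackrel{\rm d}{\longrightarrow}}
\def\done{\ $\square$\medskip}

\begin{document}

\title{On Pitman optimality of multivariate Spearman's rho\\ in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of independence based on a multivariate Spearman's rho is studied when the dimension $m$ may depend on the sample size $n$, with no restriction on its growth. All contiguous copula alternatives against which the test is Pitman optimal are described. The characterization of Nazarov and Stepanova, known for fixed $m$, is extended up to $m=(2.315\ldots+o(1))\log n$, and this constant is shown to be sharp. When $m/\log n$ lies between $2.315\ldots$ and $5.177\ldots$, no favourable alternative exists at any level. In higher dimensions favourable alternatives exist again, but none of them serves all levels. Examples are given.
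\end{abstract}

\section{Introduction}

Rank tests of independence are attractive because their null distributions are free of the margins. A natural way to learn what such a test is good for is to find the alternatives against which no other test does better.

Consider a sample $\X_i=(X_{i1},\ldots,X_{im})$, $i=1,\ldots,n$, from an absolutely continuous distribution on $\Rbb^m$, $m\ge2$, and write $R_{ij}$ for the rank of $X_{ij}$ within the $j$th coordinate. The subject of this paper is the multivariate Spearman's rho
$$
S_{m,n}=\frac1{C_m}\left\{\frac1n\sum_{i=1}^n\prod_{j=1}^m(n+1-R_{ij})-\left(\frac{n+1}2\right)^m\right\},
$$
where $C_m=n^{-1}\sum_i i^m-((n+1)/2)^m$. Its companion $W_{m,n}$ has $R_{ij}$ in place of $n+1-R_{ij}$. For these measures of concordance see \cite{joe}, \cite{ss}. The efficiency of the corresponding tests is studied in \cite{quessy}, \cite{step}, and the general problem of favourable alternatives is treated in \cite[Ch.~6]{nik}.

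Nazarov and Stepanova \cite{ns1} considered the copulas $\prod_jx_j+\theta\Omega_m(\x)$ with $m$ fixed and $\theta$ of order $n^{-1/2}$. They proved that $S_{m,n}$ is Pitman optimal exactly when $\Omega_m$ is a positive multiple of
\begin{equation}\label{omega}
\Omega^*_m(\x)=\prod_{j=1}^mx_j\Big(\prod_{j=1}^m(2-x_j)+\sum_{j=1}^mx_j-(m+1)\Big).
\end{equation}
In \cite{ns2} they obtained the same conclusion for smooth families of copulas that are differentiable in quadratic mean, again for fixed $m$. This is the most general result on the question that we know of. Work on rank tests in high dimension, such as \cite{bao}, \cite{ld}, \cite{zwf}, concerns statistics built from pairwise correlations and does not cover $S_{m,n}$.

We remove both the parametric model and the restriction on the dimension. The sequence $m=m_n\ge2$ is arbitrary, and the alternative is any sequence of copulas that is mutually contiguous with independence and does not merge with it. The answer depends on two constants,
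$$
c_*=\frac1{\log3-2/3}=2.315\ldots,\qquad c^*=\frac1{\log2-1/2}=5.177\ldots
$$
Suppose that $m/\log n\to c\in[0,\iy]$.
\begin{itemize}
\item If $c\le c_*$, the test is optimal if and only if the alternative lies within Hellinger distance $o(n^{-1/2})$ of a copula $\prod_jx_j+\theta_n\Omega_m^*$ with $\theta_n\ge0$. For fixed $m$ this gives the theorem of \cite{ns1}, \cite{ns2}.
\item If $c_*<c\le c^*$, the test is optimal against no alternative and at no level. Whenever it has nontrivial power, it is beaten by another rank test.
\item If $c>c^*$, every level has its favourable alternatives, and we describe all of them. No alternative is favourable at all levels.
\end{itemize}

Several ingredients come from earlier work. The passage from normal to stable limits for sums of \emph{independent} random products, including its critical points and critical window, is known from \cite{bbm}, \cite{bkl}, \cite{cm}, \cite{kab}. The numbers $1/c_*$ and $1/c^*$ are these critical points for uniform factors, and we derive the limit laws directly in the form we need. Conditioning on the ranks is H\'ajek's device, see \cite[Ch.~13]{vaart}. For infinitely divisible limits of log-likelihood ratios see \cite{dj}, \cite{jms}. The principle that optimality at a single level can force an exponential form of the likelihood goes back to Pfanzagl \cite{pf}. Our contribution is the passage to ranks for all $m_n$ and the description of the favourable alternatives.

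Section 2 introduces the model. The null behaviour of $S_{m,n}$ is found in Section 3. Section 4 deals with efficiency; the main result is the Theorem of Section 4.3.

\section{Multivariate model}

\subsection{Definition of the model}

As only ranks are used, we take the margins to be uniform on $I=[0,1]$. Let $\P_n$ be the law of the sample under the hypothesis of independence $H_0$, and let $\Q_n$ be its law when the $\X_i$ have density $f_n$ on $I^m$. The symbols $\P$, $\E$, $o_\P$ and $\dto$ refer to $H_0$. Integrals without a differential are Lebesgue integrals. Statements are made for all large $n$, and everything remains valid when $n$ runs through a subsequence.

Put $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The affinity of the $n$-fold products of $f$ and $g$ is $(1-d^2(f,g)/2)^n$. Hence these products merge in total variation if and only if $nd^2(f,g)\to0$. We call $\{f_n\}$ a {\it local alternative} if
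\medskip

{\bf (C1)} $f_n$ is a probability density on $I^m$ with uniform margins,
\smallskip

{\bf (C2)} $0<\liminf nd^2(f_n,1)\le\limsup nd^2(f_n,1)<\iy$,
\smallskip

{\bf (C3)} $\displaystyle\lim_{K\to\iy}\limsup_{n\to\iy}\ n\int_{\{|\log f_n|>K\}}(1+f_n)=0$.
\medskip

\n By the criterion of Oosterhoff and van Zwet \cite{ovz}, {\bf (C3)} and the upper bound in {\bf (C2)} together are equivalent to mutual contiguity of $\P_n$ and $\Q_n$. The lower bound in {\bf (C2)} only excludes the case in which all tests are asymptotically powerless. No smoothness, symmetry or positive dependence is assumed.

\subsection{Limit behaviour of the likelihood ratio}

Let $w_n=\log f_n$ where $f_n>0$, and $w_n=0$ on the remaining set, which has measure $o(1/n)$. Put
$$
L_n=\prod_{i=1}^nf_n(\X_i),\qquad \Lambda_n=\sum_{i=1}^nw_n(\X_i).
$$
Then $\P(L_n=e^{\Lambda_n})\to1$. By contiguity, $L_n$ is uniformly integrable and $\Lambda_n$ is tight.

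In Section 3 we shall choose functions $\zeta_n$ for which $Z_n=\sum_i\zeta_n(\X_i)$ converges in distribution. Every subsequence then has a further subsequence along which $(Z_n,\Lambda_n)\dto(Z,\Lambda)$. We call $(Z,\Lambda)$ a {\it limit pair}. By uniform integrability and {\bf (C2)},
\begin{equation}\label{nontriv}
\E e^\Lambda=1,\qquad \Lambda\ \mbox{is not constant}.
\end{equation}

We use the classical limit theorem for i.i.d.\ arrays \cite[Ch.~15]{kal}. A limit pair is infinitely divisible. If $\Sigma$ is its Gaussian covariance matrix, $\nu$ is its L\'evy measure, and $\eta_n=(\zeta_n(\X_1),w_n(\X_1))^\top$, then
\begin{equation}\label{array}
n\E g(\eta_n)\to\int g\,d\nu,\qquad
n\E[\eta_n\eta_n^\top;|\eta_n|\le\e]\to\Sigma+\int_{|v|\le\e}vv^\top d\nu(v).
\end{equation}
Here $g$ is any bounded, $\nu$-a.e.\ continuous function vanishing near the origin, and $\nu(|v|=\e)=0$. Moreover, the sums over three disjoint blocks of $n/3+O(1)$ observations converge jointly to three i.i.d.\ vectors, each distributed as the third convolution root of $(Z,\Lambda)$.

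\section{Basic properties and limit distributions}

Put $U_{ij}=1-X_{ij}$, $\hat U_{ij}=1-R_{ij}/(n+1)$, and
$$
Y(\x)=\prod_{j=1}^m2(1-x_j),\quad Y_i=Y(\X_i),\quad
\hat Y_i=\prod_{j=1}^m2\hat U_{ij},\quad T_n=\sum_{i=1}^n\hat Y_i.
$$
The statistic $S_{m,n}$ is an increasing affine function of $T_n$. For $0<\a<1$, let $\varphi_n$ be the test of exact size $\a$ that rejects for large values of $S_{m,n}$, with randomization at the critical value. Functions on $I^m$ will also be regarded as random variables under the uniform law.

The mixed derivative of (\ref{omega}) is
$$
\psi_m(\x)=Y(\x)-1-\sum_{j=1}^m(1-2x_j).
$$
It is the sum of the orthogonal products $\prod_{j\in M}(1-2x_j)$ over all sets $M$ with $|M|\ge2$. Hence
$$
v_m:=\E\psi_m^2=(4/3)^m-m/3-1\ge1/9 .
$$
Clearly $|\psi_m-Y|\le m+1$. Inspection of the vertices of the cube gives $\min\psi_m=1-m$, so $1+\theta\psi_m$ is a copula density for $0\le\theta\le1/(m-1)$.

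The first lemma allows us to replace ranks by independent variables.

\medskip
\n\textbf{Lemma 1.} \textsl{{\rm (a)} For every $B\subset\{1,\ldots,n\}$,
\begin{gather}
\E\Big(T_n-n-\sum_{i=1}^n\psi_m(\X_i)\Big)^2\le m(4/3)^m,\label{proj1}\\
\E\Big(\sum_{i\in B}(\hat Y_i-Y_i)\Big)^2\le m(4/3)^m+nm.\label{proj2}
\end{gather}
{\rm (b)} Let $m\le n^{1/4}$. Let $k_n\ge0$ be nondecreasing functions on $[0,\iy)$ such that $k_n(\rho y)\le\rho^2k_n(y)$ for $\rho\ge1$, and $n\E k_n(Y)=O(1)$. Then $\sum_i|k_n(\hat Y_i)-k_n(Y_i)|=o_\P(1)$.}
\medskip

\n\textbf{Proof.} (a) Let $R$ be the matrix of ranks. The $m$ coordinates are independent and $\E(U_{ij}|R)=\hat U_{ij}$, so $\hat Y_i=\E(Y_i|R)$. Since $\sum_i(2\hat U_{ij}-1)=0$, we also have $T_n-n=\E(\sum_i\psi_m(\X_i)|R)$. Each left-hand side is therefore a difference of second moments. Next,
\begin{gather*}
\E\hat Y_1^2=\Big(\frac43\Big)^m\Big(1-\frac1{2(n+1)}\Big)^m\ge\Big(\frac43\Big)^m\Big(1-\frac m{2n}\Big),\\
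\E\hat Y_1\hat Y_2=\Big(1-\frac1{3(n+1)}\Big)^m\ge1-\frac m{3n}.
\end{gather*}
This gives $\Var\,T_n\ge nv_m-\frac m2(4/3)^m$, and hence (\ref{proj1}). Comparison with $\E Y_1^2=(4/3)^m$ and $\E Y_1Y_2=1$ gives (\ref{proj2}).

(b) Let $\delta=n^{-1/3}$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $j$, we have $\max_{i,j}|\hat U_{ij}-U_{ij}|\le\delta$ with probability tending to one. On this event both $Y_i$ and $\hat Y_i$ lie between the numbers $Y_i^\pm=\prod_j2(U_{ij}\pm\delta)_+$. Shifting and rescaling the variables of integration, we get
\begin{gather*}
\E k_n(Y_1^+)\le\int_{[0,1+\delta]^m}k_n\Big(\prod_j2u_j\Big)d{\bf u}\le(1+\delta)^{3m}\E k_n(Y),\\
\E k_n(Y_1^-)\ge\int_{[0,1-\delta]^m}k_n\Big(\prod_j2u_j\Big)d{\bf u}\ge(1-\delta)^{3m}\E k_n(Y).
\end{gather*}
As $m\delta\to0$, it follows that $\E\sum_i(k_n(Y_i^+)-k_n(Y_i^-))\to0$. \done

Write $Y=2^me^{-G}$ and $Y_i=2^me^{-G_i}$. Let $\Gamma_r$ denote the $r$th partial sum of independent standard exponential variables. Then $G$ is distributed as $\Gamma_m$, with density $\gamma_m(t)=t^{m-1}e^{-t}/(m-1)!$. For $t>0$, the density of $Y/(2^me^{-t})$ at $z>0$ is
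\begin{equation}\label{dens}
\gamma_m(t)\Big(1-\frac{\log z}t\Big)_+^{m-1}\le\gamma_m(t)\,z^{-(m-1)/t}.
\end{equation}
The function $\kappa(p)=\log(1+p)-p/(1+p)$ increases from $0$ to $\iy$ on $(0,\iy)$, and $c_*=1/\kappa(2)$, $c^*=1/\kappa(1)$.

\medskip
\n\textbf{Lemma 2.} \textsl{Let $m/\log n\to c\in(0,\iy)$, and define $p$ by $c\kappa(p)=1$. There are numbers $r_n>0$ and $p_n\to p$ such that the density $q_n$ of $Y/r_n$ satisfies
\begin{equation}\label{tail}
nq_n(z)\le z^{-1-p_n},\qquad nq_n(z)\to z^{-1-p},\qquad z>0.
\end{equation}
If $p\ge1$, then $r_n\ge n^{1/p-o(1)}$ and $m(4/3)^m=o(r_n^2)$.}
\medskip

\n\textbf{Proof.} By Stirling's formula, $m^{-1}\log\gamma_m(m/(1+p'))\to-\kappa(p')$ for each $p'>0$. So the equation $n\gamma_m(t)=1$ has a root $t_n\sim m/(1+p)$. Put $r_n=2^me^{-t_n}$ and $p_n=(m-1)/t_n-1$. Then (\ref{tail}) follows from (\ref{dens}). Further, $m^{-1}\log r_n\to\mu:=\log2-1/(1+p)$. For $p\ge1$,
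$$
p\mu=\kappa(p)+\log\frac{2^p}{1+p}\ge\kappa(p),\qquad 2\mu\ge2\log2-1>\log\frac43,
$$
which proves the last two assertions. \done

We now define $\zeta_n$, the limit $Z$, and a critical value $s$ in four cases.
\begin{itemize}
\item[{\bf A.}] $\limsup m/\log n\le c_*$. Let $b_n$ solve $n\E\min(\psi_m^2/b_n^2,1)=1$. Put $\zeta_n=\psi_m/b_n$, and let $Z$ be standard normal.
\item[{\bf B.}] $m/\log n\to c\in(c_*,c^*]$, so that $1\le p<2$. Put $\zeta_n=Y/r_n-e_n$, where $e_n=\E[Y/r_n;Y\le r_n]$, and let
$$\log\E e^{iuZ}=\int_0^\iy\big(e^{iuz}-1-iuz\Ibb(z\le1)\big)z^{-1-p}dz.$$
\item[{\bf C.}] $m/\log n\to c\in(c^*,\iy)$, so that $0<p<1$. Put $\zeta_n=Y/r_n$, and let $\log\E e^{iuZ}=\int_0^\iy(e^{iuz}-1)z^{-1-p}dz$.
\item[{\bf D.}] $m/\log n\to\iy$. Let $\lambda=-\log(1-\a)$ and $n\P(Y>u_n)=\lambda$. Put $\zeta_n=\Ibb(Y>u_n)$, and let $Z$ be Poisson with mean $\lambda$.
\end{itemize}
In cases A--C let $s$ be the $(1-\a)$-quantile of $Z$, and in case D let $s=1/2$. Thus always $\P(Z>s)=\a$ and $\P(Z=s)=0$. The stable law of $Z$ and its convolution roots have support $\Rbb$ in case B and $[0,\iy)$ in case C. In both cases
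\begin{equation}\label{noexp}
\E e^{hZ}=\iy\quad\mbox{for all}\ h>0,
\end{equation}
see \cite[Sec.~24, 25]{sato}.

\medskip
\n\textbf{Lemma 3.} \textsl{In each of the four cases, $Z_n\dto Z$ and $\E|\varphi_n-\Ibb(Z_n>s)|\to0$. In case {\rm A} we also have $m=o(b_n)$ and, for bounded $h_n\ge0$,}
\begin{equation}\label{lan}
\sum_{i=1}^n\log(1+h_n\zeta_n(\X_i))=h_nZ_n-h_n^2/2+o_\P(1).
\end{equation}

\n\textbf{Proof.} For the assertion on $\varphi_n$ it suffices to find $\tau_n$ such that the events $\{T_n>\tau_n\}$ and $\{Z_n>s\}$ differ by a set of probability $o(1)$. Indeed, $\varphi_n-\Ibb(T_n>\tau_n)$ has constant sign, and its mean then tends to zero.

{\it Case A.} We claim that
\begin{equation}\label{lind}
m(4/3)^m=o(b_n^2),\qquad n\E[|\zeta_n|;|\zeta_n|>\e]\to0\quad\mbox{for all}\ \e>0.
\end{equation}
Passing to subsequences, we may assume that $m/\log n\to c$. If $c=0$, then $\max|\psi_m|\le2^m+m+1=n^{o(1)}$. So $b_n^2=nv_m\ge n/9$, and (\ref{lind}) is clear.

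Let $c>0$, so that $p\ge2$. By Lemma 2, $m=o(r_n)$, and hence $\psi_m\ge Y/2$ on $\{Y>\e r_n\}$. For each $K>0$, Fatou's lemma gives
$$
\liminf n\E\min\Big(\frac{\psi_m^2}{K^2r_n^2},1\Big)\ge\int_\e^\iy\min\Big(\frac{z^2}{4K^2},1\Big)z^{-1-p}dz.
$$
The integral tends to infinity as $\e\to0$. Therefore $b_n/r_n\to\iy$, and the first part of (\ref{lind}) follows from Lemma 2. On $\{|\zeta_n|>\e\}$ we have $|\psi_m|\le2Y$, so
$$
n\E[|\zeta_n|;|\zeta_n|>\e]\le\frac{2r_n}{b_n}\int_{\e b_n/(2r_n)}^\iy z^{-p_n}dz\to0.
$$
This proves (\ref{lind}), and with it $m=o(b_n)$.

From (\ref{lind}), $\E\zeta_n=0$ and the definition of $b_n$ we get
$$
n\P(|\zeta_n|>\e)\to0,\quad n\E[\zeta_n;|\zeta_n|\le\e]\to0,\quad n\E[\zeta_n^2;|\zeta_n|\le\e]\to1
$$
for all $0<\e\le1$. The central limit theorem and the weak law for arrays give $Z_n\dto Z$, $\sum_i\zeta_n^2(\X_i)=1+o_\P(1)$, and $\max_i|\zeta_n(\X_i)|=o_\P(1)$. Taylor's formula now yields (\ref{lan}). By (\ref{proj1}), $(T_n-n)/b_n=Z_n+o_\P(1)$.

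{\it Case B.} By (\ref{tail}) and dominated convergence,
$$
\E e^{iuY/r_n}=1+iue_n+n^{-1}(\log\E e^{iuZ}+o(1)).
$$
Since $p<2$, Lemma 2 gives $nm^2=o(r_n^2)$. In particular $ne_n^2\le n/r_n^2\to0$, and so $Z_n\dto Z$. By (\ref{proj2}) and Lemma 2, for any nonrandom sets $B=B_n$,
\begin{equation}\label{block}
r_n^{-1}\sum_{i\in B}(\hat Y_i-Y_i)=o_\P(1).
\end{equation}
Thus $T_n/r_n-ne_n=Z_n+o_\P(1)$.

{\it Case C.} Dominated convergence again gives $Z_n\dto Z$. Lemma 1(b) with $k_n(y)=\min(y/r_n,K)$ shows that $\min(T_n/r_n,K)-\min(Z_n,K)=o_\P(1)$ for each $K$. As $Z_n$ is tight, $T_n/r_n=Z_n+o_\P(1)$.

{\it Case D.} Here $Z_n$ is binomial, so $Z_n\dto Z$. Write $u_n=2^me^{-t_n}$, so that $\P(G<t_n)=\lambda/n$. Then $t_n<m$. Chernoff's bound and $\log n=o(m)$ give $t_n/m\to1$.

Suppose first that $m\le n^{1/4}$. By (\ref{dens}),
$$
\lambda=n\gamma_m(t_n)\int_1^\iy(1-t_n^{-1}\log z)_+^{m-1}dz.
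$$
The integrand tends to $1/z$, so $n\gamma_m(t_n)\to0$ by Fatou's lemma. The inequality in (\ref{dens}) now gives $n\E[Y/u_n;Y\le u_n]\to0$. By Lemma 1(b),
$$
\sum_i\min(\hat Y_i/u_n,1)=\sum_i\min(Y_i/u_n,1)+o_\P(1)=Z_n+o_\P(1).
$$
The left-hand side exceeds $1/2$ exactly when $T_n>u_n/2$, so we take $\tau_n=u_n/2$.

Suppose now that $m>n^{1/4}$. Put $\e_n=\sqrt m/\log n$ and $D_{ij}=\log(U_{ij}/\hat U_{ij})$. Given that $U_{ij}$ has rank $r$, the variable $D_{ij}$ is distributed as $\log(\Gamma_r/r)-\log(\Gamma_{n+1}/(n+1))$. The first two cumulants of $\log(\Gamma_r/r)$ are $O(r^{-1})$ and the next two are $O(r^{-2})$, so its fourth moment is $O(r^{-2})$. Averaging over $r$ gives $\E D_{11}^4=O(1/n)$ and $\E D_{11}^2=O(n^{-1}\log n)$. By independence in $j$,
$$
\sum_{i=1}^n\E\Big(\sum_{j=1}^m(D_{ij}-\E D_{11})\Big)^4=O\Big(m+\frac{m^2\log^2n}n\Big)=o(\e_n^4).
$$
Since $0\le\log T_n-\max_i\log\hat Y_i\le\log n=o(\e_n)$, we obtain
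$$
\log T_n=m(\log2-\E D_{11})-\min_iG_i+o_\P(\e_n).
$$
By Cram\'er's theorem \cite[Ch.~VIII]{petrov}, $\P(G<m-x\sqrt m)\sim1-\Phi(x)$ uniformly for $0\le x\le\log n=o(m^{1/6})$. Hence $(m-t_n)/\sqrt m\sim\sqrt{2\log n}$ and $n\P(G<t_n\pm\e_n)\to\lambda$. So with probability tending to one no $G_i$ lies within $\e_n$ of $t_n$. As $\{Z_n>s\}=\{\min_iG_i<t_n\}$, we take $\log\tau_n=m(\log2-\E D_{11})-t_n$. \done

\section{Asymptotic efficiency}

\subsection{Absolute and relative loss of power}

When the limits are not normal, slopes are not available, and we compare powers directly. Put
$$
\Delta_n(\a)=\max_{\chi:\ \E\chi\le\a}\E\chi L_n-\E\varphi_nL_n,
$$
where $\chi$ ranges over all tests. Let $\Delta_n^R(\a)\le\Delta_n(\a)$ be the same quantity with $\chi$ restricted to functions of the ranks. We call $\{S_{m,n}\}$ {\it Pitman optimal at level $\a$} if $\Delta_n(\a)\to0$. In the model of \cite{ns1} this says that the slope of the test equals the square root of the Fisher information, which is the definition used there.

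\medskip
\n\textbf{Lemma 4.} \textsl{Along a subsequence with limit pair $(Z,\Lambda)$, the loss $\Delta_n(\a)$ converges. Its limit is zero if and only if, for some $l\in\Rbb$, almost surely}
\begin{equation}\label{np}
\Lambda\ge l\ \mbox{ on }\ \{Z>s\},\qquad \Lambda\le l\ \mbox{ on }\ \{Z\le s\}.
\end{equation}

\n\textbf{Proof.} By the Neyman--Pearson lemma, the largest power equals $\min_{k\ge0}\{k\a+\E(L_n-k)_+\}$, and the minimum is attained in $[0,1/\a]$. Since $\E\varphi_n=\a$,
\begin{equation}\label{loss}
\Delta_n(\a)=\min_{k\ge0}\E\big[(L_n-k)_+(1-\varphi_n)+(k-L_n)_+\varphi_n\big].
\end{equation}
By Lemma 3 and uniform integrability, the expectation converges to
$$
\E\big[(e^\Lambda-k)_+\Ibb(Z\le s)+(k-e^\Lambda)_+\Ibb(Z>s)\big].
$$
These functions of $k$ are $1$-Lipschitz, so their minima converge too. The limit function is positive at $k=0$, and it vanishes at $k=e^l$ exactly when (\ref{np}) holds. \done

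\subsection{Extremal problem}

By Lemma 4, we have to find the limit pairs that satisfy (\ref{np}). This condition involves one threshold only. It is nevertheless very restrictive, because $(Z,\Lambda)$ is a sum of three i.i.d.\ vectors. If $\K$ is the support of one of them, then (\ref{np}) implies
\begin{equation}\label{three}
(z-s)(w-l)\ge0\quad\mbox{for all}\ (z,w)\in\K+\K+\K.
\end{equation}

\n\textbf{Lemma 5.} \textsl{Let $\K\subset\Rbb^2$ satisfy {\rm(\ref{three})}. Assume that its projection on the $z$-axis is either {\rm (a)} dense in $\Rbb$, or {\rm (b)} a dense subset of $[0,\iy)$, with $s>0$. Put $J=\Rbb$ in case {\rm (a)} and $J=(0,s)$ in case {\rm (b)}. Then there are $h\ge0$ and $\beta\in\Rbb$ such that $w=hz+\beta$ for all $(z,w)\in\K$ with $z\in J$. In case {\rm (b)}, also $w\ge hs+\beta$ for all $(z,w)\in\K$ with $z>s$.}
\medskip

\n\textbf{Proof.} Take $(z,w),(z',w')\in\K$ with $z<z'$; in case (b) let also $z<s$. By density there are $(z_2,w_2),(z_3,w_3)\in\K$ with $s-z'<z_2+z_3<s-z$. Then (\ref{three}) gives
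\begin{equation}\label{mono}
w\le l-w_2-w_3\le w'.
\end{equation}
Therefore $g(z)=\sup\{w':(z',w')\in\K,\ z'<z\}$ is finite and nondecreasing on $J$, and $g(z)\le w\le g(z+)$ for $(z,w)\in\K$, $z\in J$.

Let $z_1,z_2,z_3\in J$. Applying (\ref{three}) to points of $\K$ to the left of the $z_i$, we see that $\sum g(z_i)\ge l$ if $\sum z_i>s$, and $\sum g(z_i)\le l$ if $\sum z_i<s$. Hence
\begin{equation}\label{cauchy}
g(z_1)+g(z_2)+g(z_3)=l\quad\mbox{when}\quad z_1+z_2+z_3=s,
\end{equation}
provided one of the $z_i$ is a continuity point of $g$. Given $z_1\in J$, choose continuity points $z_2,z_3\in J$ with sum $s-z_1$. Then $g(z)=l-g(z_3)-g(s-z_3-z)$ near $z_1$, so $g$ is continuous at $z_1$. Thus (\ref{cauchy}) holds without the proviso.

If $z_1,z_2,z_1+z_2\in J$ and $\e>0$ is small, (\ref{cauchy}) gives $g(z_1)+g(z_2)=g(z_1+z_2-\e)+g(\e)$. Letting $\e\to0$, we find that $\beta=g(0+)$ is finite and $g-\beta$ is additive on $J$. Being nondecreasing, it equals $hz$ with $h\ge0$. The last assertion follows from (\ref{mono}) on letting $z\uparrow s$. \done

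For $h\ge0$ and $s>0$ put
$$
{\cal D}_h=\{(z,w):0\le z\le s,\ w=hz\}\cup\{(z,w):z>s,\ w\ge hs\}.
$$

\n\textbf{Lemma 6.} \textsl{In cases {\rm A} and {\rm B}, a limit pair satisfies {\rm(\ref{np})} for some $l$ if and only if $\Lambda-hZ$ is constant for some $h\ge0$. In cases {\rm C} and {\rm D}, it does so if and only if $\Sigma=0$ and $\nu$ is carried by ${\cal D}_h$ for some $h\ge0$.}
\medskip

\n\textbf{Proof.} In cases A and B, sufficiency is obvious and necessity is Lemma 5(a). In cases C and D, the law of $Z$ shows that $\Sigma_{11}=\Sigma_{12}=0$ and $\nu(z<0)=\nu(z=s)=0$.

Assume (\ref{np}) in case C. By Lemma 5(b), the closed set $\K$ contains the segment $\{(z,hz+\beta):0\le z\le s\}$ and has no other points with $0<z<s$. Now $\K+v\subset\K$ whenever $v$ lies in the range of $\Sigma$ or in the support of $\nu$. Indeed, the third convolution root has as factors its Gaussian part and the compound Poisson law of its jumps larger than any given $\e$. A nonzero vertical vector would move inner points of the segment out of $\K$. So $\Sigma=0$ and $\nu(z=0)=0$. If $(z,w)$ is in the support of $\nu$, then $(z,w+\beta)\in\K$. By Lemma 5(b), $\nu$ is carried by ${\cal D}_h$.

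Assume (\ref{np}) in case D. The measure $\nu$ is carried by the lines $z=0$ and $z=1$. So we can write $\Lambda=V+\xi_1+\ldots+\xi_Z$, where $V$ is infinitely divisible, the $\xi_i$ have law $\nu(\{1\}\times\cdot)/\lambda$, and $V,Z,\xi_1,\xi_2,\ldots$ are independent. The events $Z=0$ and $Z=1$ give $V\le l\le V+\xi_1$ almost surely. By independence $V$ is bounded, and a bounded infinitely divisible variable is constant \cite[Sec.~24]{sato}. Thus $\Sigma=0$, $\nu(z=0)=0$ and $\xi_1\ge0$, which is the assertion with $h=0$.

Conversely, let $\Sigma=0$ and let $\nu$ be carried by ${\cal D}_h$. Then $\int\min(|v|,1)d\nu<\iy$, so $(Z,\Lambda)=(0,l_0)+\sum_i(z_i,w_i)$, where $l_0$ is a constant and the sum is over a Poisson process with intensity $\nu$. If all $z_i\le s$, then $\Lambda=l_0+hZ$. Otherwise $Z>s$ and $\Lambda\ge l_0+hs$, because all $w_i\ge0$. So (\ref{np}) holds with $l=l_0+hs$. \done

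\subsection{Most favourable alternatives to independence}

We now translate Lemma 6 into conditions on the densities. In cases C and D put
$$
{\cal J}_n(h)=n\int_{\{\zeta_n\le s\}}\big(\sqrt{f_n}-e^{h\zeta_n/2}\big)^2+n\int_{\{\zeta_n>s\}}\big(e^{hs/2}-\sqrt{f_n}\big)_+^2 .
$$

\n\textbf{Theorem.} \textsl{Let $\{f_n\}$ be a local alternative and let $0<\a<1$.}

\smallskip
\textsl{{\rm (i)} Suppose that $\limsup m/\log n\le c_*$. Then $\{S_{m,n}\}$ is Pitman optimal at level $\a$ if and only if
\begin{equation}\label{main}
n\int_{I^m}\Big(\sqrt{f_n}-\sqrt{1+\theta_n\psi_m}\Big)^2\to0
\end{equation}
for some $\theta_n\in[0,1/(m-1)]$. This condition does not involve $\a$. For each $h>0$, the densities $1+h\psi_m/b_n$ form a local alternative that satisfies it.}

\smallskip
\textsl{{\rm (ii)} Suppose that $m/\log n\to c\in(c_*,c^*]$. Then $\liminf\Delta_n(\a)>0$. If the power satisfies $\liminf\E\varphi_nL_n>\a$, then even $\liminf\Delta_n^R(\a)>0$.}

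\smallskip
\textsl{{\rm (iii)} Suppose that $m/\log n\to c\in(c^*,\iy]$. Then $\{S_{m,n}\}$ is Pitman optimal at level $\a$ if and only if ${\cal J}_n(h_n)\to0$ for some $h_n\ge0$. For each $\a$ there is a local alternative with this property. However, for each local alternative there is $\a_0>0$ such that $\{S_{m,n}\}$ is Pitman optimal at no level $\a<\a_0$.}

\smallskip
\textsl{Consequently, a local alternative against which $\{S_{m,n}\}$ is Pitman optimal at all levels exists if and only if $\limsup m/\log n\le c_*$.}

\bigskip
\n\textbf{Proof.} (i) Fix $h\ge0$. Since $m=o(b_n)$, the function $1+h\zeta_n$ is a copula density. By (\ref{lan}), its likelihood ratio $M_n=\prod_i(1+h\zeta_n(\X_i))$ converges in law to $e^{hZ-h^2/2}$, which is positive and has mean one. Le Cam's first lemma gives mutual contiguity, and $M_n$ is uniformly integrable. Also $\E\sqrt{M_n}\to e^{-h^2/8}$, that is,
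\begin{equation}\label{hell}
nd^2(1+h\zeta_n,1)\to h^2/4.
\end{equation}
For $h>0$ we thus have a local alternative.

Let the test be optimal against $\{f_n\}$. By Lemmas 4 and 6 and by (\ref{nontriv}), every limit pair has the form $\Lambda=hZ-h^2/2$ with $h\ge0$. Along the corresponding subsequence $L_n-M_n=o_\P(1)$. Uniform integrability gives $\E|L_n-M_n|\to0$, that is, $nd^2(f_n,1+h\zeta_n)\to0$. So every subsequence has a further one along which $\min_\theta nd^2(f_n,1+\theta\psi_m)\to0$, the minimum being over $[0,1/(m-1)]$. This proves (\ref{main}).

Conversely, assume (\ref{main}) and put $h_n=\theta_nb_n$. By {\bf (C2)}, $nd^2(1+h_n\zeta_n,1)$ is bounded. As $d^2(1+h\zeta_n,1)$ increases with $h$, (\ref{hell}) shows that $h_n$ is bounded. By (\ref{main}) and (\ref{lan}), $L_n=\exp(h_nZ_n-h_n^2/2)+o_\P(1)$. Hence every limit pair has the form $\Lambda=hZ-h^2/2$ with $h\ge0$, and Lemmas 4 and 6 give $\Delta_n(\a)\to0$.

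\medskip
(ii) Suppose that $\Delta_n(\a)\to0$ along a subsequence. By Lemmas 4 and 6, some limit pair has $\Lambda-hZ$ constant, with $h\ge0$. Since $\E e^\Lambda=1$, (\ref{noexp}) forces $h=0$. This contradicts (\ref{nontriv}).

Now suppose that $\Delta_n^R(\a)\to0$ along a subsequence with limit pair $(Z,\Lambda)$. Split the sample into three blocks of nearly equal size. The block sums converge to i.i.d.\ vectors $(Z^{(k)},\Lambda^{(k)})$, $k=1,2,3$, with sum $(Z,\Lambda)$. Put ${\bf Z}=(Z^{(1)},Z^{(2)},Z^{(3)})$ and
$$
g(z)=\log\E\big(e^{\Lambda^{(1)}}\,\big|\,Z^{(1)}=z\big),\qquad\Lambda'=\sum_{k=1}^3g(Z^{(k)}),
$$
so that $e^{\Lambda'}=\E(e^\Lambda|{\bf Z})$.

Let $\hat{\bf Z}_n$ be the vector of block sums of $\hat Y_i/r_n-e_n$. For continuous $\chi:\Rbb^3\to[0,1]$, the function $\chi(\hat{\bf Z}_n)$ is a rank test. By (\ref{block}), its size tends to $\E\chi({\bf Z})$ and its power tends to $\E\chi({\bf Z})e^{\Lambda'}$. The power of $\varphi_n$ tends to $\E\Ibb(Z>s)e^{\Lambda'}$. Therefore
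$$
\E\chi({\bf Z})e^{\Lambda'}\le\E\Ibb(Z>s)e^{\Lambda'}
$$
for all continuous $\chi$ with $\E\chi({\bf Z})<\a$. By approximation the same holds for all measurable $\chi$ with $\E\chi({\bf Z})\le\a$. By the Neyman--Pearson lemma, $(Z,\Lambda')$ satisfies (\ref{np}). Lemma 5(a), applied to the support of $(Z^{(1)},g(Z^{(1)}))$, shows that $\Lambda'-hZ$ is constant for some $h\ge0$. As before $h=0$, so $\Lambda'=0$. Thus the power of $\varphi_n$ tends to $\a$ along the subsequence, which proves (ii).

\medskip
(iii) {\it The criterion.} We first show that, along a subsequence with a limit pair and with $h_n\to h<\iy$,
\begin{equation}\label{Jlim}
{\cal J}_n(h_n)\to\frac14\Sigma_{22}+\int\Psi_h\,d\nu,
\end{equation}
where $\Psi_h(z,w)$ equals $(e^{w/2}-e^{hz/2})^2$ for $0\le z\le s$, and $(e^{hs/2}-e^{w/2})_+^2$ for $z>s$. We have ${\cal J}_n(h_n)=n\E\Psi_{h_n}(\eta_n)+o(1)$. Take $\e$ small and $K$ large, and split the half-plane $z\ge0$ into three parts whose common boundaries are $\nu$-null.
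\begin{itemize}
\item On $\{|v|\le\e\}$ we have $\Psi_{h_n}=\frac14(w-h_nz)^2(1+O(\e))$. By (\ref{array}) and $\Sigma_{11}=\Sigma_{12}=0$, this part contributes $\Sigma_{22}/4$ as $n\to\iy$ and then $\e\to0$.
\item On $\{|v|>\e,\ w\le K\}$ the functions $\Psi_{h_n}$ converge uniformly to $\Psi_h$, which is bounded there and $\nu$-a.e.\ continuous. By (\ref{array}), the contribution tends to the integral of $\Psi_h$ over this set.
\item On $\{w>K\}$ we have $\Psi_{h_n}\le e^w$. By {\bf (C3)}, this part is negligible as $K\to\iy$.
\end{itemize}
This proves (\ref{Jlim}). Its right-hand side vanishes exactly when $\Sigma=0$ and $\nu$ is carried by ${\cal D}_h$.

If the test is optimal, Lemmas 4 and 6 and (\ref{Jlim}) show that $\inf_{h\ge0}{\cal J}_n(h)\to0$ along a further subsequence of any subsequence, hence along the whole sequence. Conversely, let ${\cal J}_n(h_n)\to0$. Put $A=\{\zeta_n>s\}$ and $a=\P(A)$; then $na$ has a finite positive limit. The inequality
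$$
na\,(e^{h_ns/2}-1)^2\le2{\cal J}_n(h_n)+2nd^2(f_n,1)
$$
shows that $h_n$ is bounded. So (\ref{Jlim}) and Lemmas 6 and 4 give $\Delta_n(\a)\to0$.

\smallskip
{\it Existence.} We double the density on $A$ and then correct the margins. We have $A=\{G<t\}$, where $m/t\to1+p<2$ in case C and $m/t\to1$ in case D. Let $\pi$ be the common marginal density of the uniform distribution on $A$. Since $\P(\Gamma_{m-1}<t)=\P(\Gamma_m<t)+\gamma_m(t)$ and $\P(\Gamma_m<t)\ge e^{-t}t^m/m!$,
$$
\pi\le\frac{\P(\Gamma_{m-1}<t)}{\P(\Gamma_m<t)}\le1+\frac mt\le3.
$$
Relative entropy with respect to a product measure is superadditive, so $m\int_I\pi\log\pi\le\log(1/a)$. As $u\log u-u+1\ge(u-1)^2/6$ on $[0,3]$, we get $m\int_I(\pi-1)^2=O(\log n)$. Now define
$$
f_n(\x)=\frac12-a+\Ibb(\x\in A)+\frac12\prod_{j=1}^m\big\{1-2a(\pi(x_j)-1)\big\}.
$$
Then $f_n\ge1/3$, and each margin of $f_n$ equals $\frac12-a+a\pi+\frac12-a(\pi-1)=1$. Moreover,
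$$
n\int(f_n-1-\Ibb_A)^2=na^2+\frac n4\Big\{\Big(1+4a^2\int_I(\pi-1)^2\Big)^m-1\Big\}=O\Big(\frac{\log n}n\Big).
$$
It follows that ${\cal J}_n(0)\to0$ and $nd^2(f_n,1)=na(\sqrt2-1)^2+o(1)$, so {\bf (C2)} holds. Condition {\bf (C3)} follows from $f_n\ge1/3$ and $n\int(f_n-1)^2=O(1)$.

\smallskip
{\it Small levels.} Suppose that the test is optimal against one local alternative at levels $\a_k\downarrow0$. In case C the function $\zeta_n$ does not depend on the level, while the critical values $s_k$ tend to infinity. Fix a limit pair. By Lemma 6, $\Sigma=0$ and the restriction of $\nu$ to $\{z\le s_k\}$ is carried by a line $w=hz$, $h\ge0$. This line is the same for all $k$, because $\nu(0<z\le s_1)>0$. So $\Lambda-hZ$ is constant, which is impossible by (\ref{nontriv}) and (\ref{noexp}).

In case D, optimality at level $\a$ gives $n\int_{\{Y\le u_n\}}(\sqrt{f_n}-1)^2\to0$. The rest of the cube has measure $\lambda/n$. Hence, for all $K>0$,
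$$
\limsup nd^2(f_n,1)\le\lambda(1+e^K)+\limsup n\int_{\{\log f_n>K\}}(1+f_n).
$$
Letting $\a=\a_k\to0$ and then $K\to\iy$, we contradict {\bf (C2)}.

\smallskip
The final statement of the Theorem follows from (i), and from (ii) or (iii) applied along a subsequence on which $m/\log n$ has a limit greater than $c_*$. \done

\n\textbf{Remark.} The reflection $\x\mapsto{\bf 1}-\x$ exchanges $S_{m,n}$ and $W_{m,n}$ and preserves {\bf (C1)}--{\bf (C3)}. So the Theorem holds for $W_{m,n}$, with the same constants and with $\psi_m$ and $\zeta_n$ evaluated at ${\bf 1}-\x$. This extends the corresponding result of \cite{step}.

\subsection{Examples}

The first example recovers the known theorem. The other two follow the family $1+\theta\psi_m$ as the dimension crosses $c_*\log n$.

\medskip
\n\textbf{Example 1.} Let $m$ be fixed, and let the copula densities $f_n$ satisfy $\sqrt n(\sqrt{f_n}-1)\to h\omega/2$ in ${\bf L}_2(I^m)$, where $h>0$ and $\omega\ne0$. This covers the models of \cite{ns1}, \cite{ns2} with $\theta=h/\sqrt n$, the function $\omega$ being the mixed derivative of $\Omega_m$. Conditions {\bf (C2)} and {\bf (C3)} hold. Here $b_n^2=nv_m$, so $\theta_n\sqrt n$ is bounded in (\ref{main}), as shown in the proof. Since $\psi_m$ is bounded, (\ref{main}) becomes $\int(h\omega-\theta_n\sqrt n\,\psi_m)^2\to0$. Thus the test is optimal if and only if $\omega=C\psi_m$, that is, $\Omega_m=C\Omega^*_m$, with $C>0$.

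\medskip
\n\textbf{Example 2.} In case A let $m\to\iy$ and
$$
x_n:=\frac{3(\log n-m/c_*)}{2\sqrt m}\to x\in(-\iy,\iy].
$$
We show that $b_n^2\sim\Phi(x)nv_m$. Take $b^2=\rho nv_m$ with $\rho>0$ fixed. Since $\E(\psi_m-Y)^2=o(v_m)$ and $v_m\sim(4/3)^m$,
$$
n\E\min(\psi_m^2/b^2,1)=\rho^{-1}\tilde\E\min(1,b^2/Y^2)+o(1),
$$
where $\tilde\E$ refers to the density $(3/4)^mY^2$. Under this density $3G$ is distributed as $\Gamma_m$, and
$$
\log(b^2/Y^2)=\frac23\sqrt m\Big(x_n+\frac{3G-m}{\sqrt m}\Big)+O(1).
$$
So $n\E\min(\psi_m^2/b^2,1)\to\Phi(x)/\rho$, which proves the claim. By (\ref{lan}) and Le Cam's third lemma, the power against $1+h\psi_m/\sqrt{nv_m}$ tends to
$$
1-\Phi\big(z_\a-h\sqrt{\Phi(x)}\big),\qquad z_\a=\Phi^{-1}(1-\a).
$$
The formula for fixed $m$ corresponds to $x=\iy$. For finite $x$ the test is still optimal, although it no longer attains the bound given by the Fisher information.

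\medskip
\n\textbf{Example 3.} Let $m/\log n\to c\in(c_*,c^*)$, so that $1<p<2$. Take $f_n=1+\theta\psi_m$ with $\theta=h/r_n$, $h>0$. We have $n\theta^2m^2\to0$ and $|f_n-1-\theta Y|\le\theta(m+1)$. Hence (\ref{tail}) gives {\bf (C3)} and
$$
nd^2(f_n,1)\to\int_0^\iy(\sqrt{1+hz}-1)^2z^{-1-p}dz\in(0,\iy).
$$
So the dependence function (\ref{omega}) still produces a local alternative, but by the Theorem $S_{m,n}$ is not optimal against it at any level.

An optimal rank test is obtained from
$$
\hat\Lambda_n=\sum_{i=1}^n\log(1+\theta\hat Y_i)-n\theta .
$$
To see this, put $\ell_i=Y_i-\psi_m(\X_i)$. These variables have mean $1$ and variance $m/3$, and
$$
\log f_n(\X_i)=\log(1+\theta Y_i)-\theta\ell_i+O\big(\theta^2m(Y_i+m)\big).
$$
Summation gives $\Lambda_n=\sum_i\log(1+\theta Y_i)-n\theta+o_\P(1)$. Now apply (\ref{block}) and Lemma 1(b) with $k_n(y)=\theta y-\log(1+\theta y)$. The lemma applies because $k_n(y)/y^2$ decreases and $k_n(y)\le\min(\theta y,\theta^2y^2)$. We get $\hat\Lambda_n=\Lambda_n+o_\P(1)$.

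Let $l_n$ be the critical value of $\hat\Lambda_n$ at level $\a$; it is bounded by tightness. Formula (\ref{loss}) holds for any test of size $\a$. Taking $k=e^{l_n}$ in it, we bound the loss of the new test by
$$
\E\min\big(|L_n-e^{\hat\Lambda_n}|,\ L_n+e^{l_n}\big)\to0.
$$
Thus the rank test based on $\hat\Lambda_n$ is Pitman optimal against this alternative at every level.

\end{document}
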